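# Too Many Votes: Exit Times and the Choice of Minimum for CompSGD under Exact and Heavy-Tailed Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

CompSGD compares two points $x\pm\gamma\mathbf e$ and moves to the winner, and MajorityVote-CompSGD lets $M$ noisy comparisons decide each move. The known guarantees bound the gradient norm and do not distinguish between local minima. We determine, with exact exponents, how long the method stays in a well and which minimum it returns in the long run. With exact comparisons it leaves a well after $(1/\gamma)^{(\mathcal A+o(1))/\gamma^2}$ steps, where $\mathcal A$ depends on the shape of the level sets but not on the depth. In the plane, $\pi\mathcal A$ is at most the area of the well, with equality exactly when the level curves follow curve-shortening flow. Under independent noise with $M\gg\gamma^{-2}$, the long-run output is a global minimizer for all admissible objectives if and only if $M=o(\gamma^{-4}\log\frac1\gamma)$. The vote count prescribed by the existing analysis lies one logarithmic factor below this threshold. The noise need not have any moments.

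## 1 Introduction

Comparison-based methods are used when an evaluator can only say which of two models is better. A noisy evaluator is asked several times, and additional votes are usually regarded as costly but harmless. We show that they can change the solution that the method selects. We state the question (§1.1), discuss earlier results (§1.2), and summarize the answer (§1.3).

### 1.1 Problem statement

We minimize a non-convex function $f:\mathbb R^d\to\mathbb R$ through the oracle $\operatorname{sign}(f(x,\xi_x)-f(y,\xi_y))$. The method is taken from the CompSGD paper (Anonymous), which adds majority voting to an iteration of Lobanov et al. (2024).

---

**Algorithm 1** MajorityVote-CompSGD

**Input:** point $x^1$, horizon $T$, stepsize $\gamma$, odd number of votes $M$.

For $k=1,\dots,T$:

1. Draw $\mathbf e^k$ uniformly from the unit sphere.
2. Compare $x^k+\gamma\mathbf e^k$ with $x^k-\gamma\mathbf e^k$ independently $M$ times.
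3. Let $x^{k+1}$ be the point reported smaller by the majority.

**Output:** $\hat x$, drawn uniformly from $x^1,\dots,x^T$.

---

**The method can climb without noise.** The current point never takes part in a comparison. If $\mathbf e^k$ is almost tangent to a convex level set, both candidates are worse than $x^k$, and one of them is accepted. So there are two ways out of a well: wrong votes and curved level sets. We ask: *how long does the method stay in a well, which minimum does it eventually prefer, and can more votes make this choice worse?*

### 1.2 Related works

**Comparison-based methods.** Rates for reaching a small gradient are proved in the CompSGD paper and in (Bergou et al., 2020; El Bakkali et al., 2026; Wang et al., 2026). These rates do not say which stationary point is selected.

**Noise as a temperature.** Noisy selection is known to imitate simulated annealing (Ball et al., 2003). For keep-if-better search, Li (2026) shows that small steps at a fixed noise law give a Langevin diffusion. Its stationary law is Gibbs, with inverse temperature proportional to the density of the noise difference at zero. In that limit every decision is nearly a coin toss. We study the opposite regime, in which a typical decision is correct.

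**Long-run behavior of SGD.** Azizian et al. (2024) obtain large deviations of speed $1/\gamma$ for SGD from the theory of Freidlin & Wentzell (2012). Heavy-tailed gradient noise favors wide wells through long jumps (Simsekli et al., 2019). Algorithm 1 makes no long jumps.

**Balancing games.** For $f(x)=\|x\|^2$, exact CompSGD is the greedy rule for signing random vectors. For vectors uniform in a ball, Aru et al. (2018) show that its largest imbalance up to time $T$ has order $\sqrt{\log T/\log\log T}$. This is the closest earlier result. Climbing by perpendicular steps goes back to Spencer (1977). Kohn & Serfaty (2006) connected the deterministic game, in which one player picks the direction and another the sign, with motion by curvature.

***To our knowledge, neither exit exponents nor the long-run law were known for general objectives with exact or reliable comparisons.***

### 1.3 Contributions

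**Theory.** We find an explicit speed $\lambda$ and landscape $U$ that govern both questions. Crossing a barrier of $U$ of height $V$ takes $e^{\lambda(V+o(1))}$ steps (Theorem 1). The output of a long run has law $e^{-\lambda U}$ on the logarithmic scale (Theorem 2).

Let $\bar\Lambda$ be the largest tangential second derivative of $f$ on a connected level set, and let $F$ be the distribution function of the noise. Under independent noise there are three regimes.

| Votes | Speed $\lambda$ | Landscape |
|---|---|---|
| $\gamma^{-2}\ll M\ll\gamma^{-4}\log\frac1\gamma$ | $\sim4F'(0)\sqrt{M\log(M\gamma^2)}$ | $dU=df$ |
| $M\asymp\gamma^{-4}\log\frac1\gamma$ | $\asymp\gamma^{-2}\log\frac1\gamma$ | given by (3) and (4) |
| more votes, or exact comparisons | $\sim2\gamma^{-2}\log\frac1\gamma$ | $dU=df/\bar\Lambda$ |

Only the first regime always selects the global minimizer (Corollary 1). Lipschitz noise is covered as well.

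**Examples.** In Section 3 we compute barriers and construct an objective on which additional votes lead to the wrong minimum.

## 2 Exit times and long-run law under exact and heavy-tailed comparisons

After the assumptions (§2.1), we analyze one step (§2.2). We then state and discuss the results on exit times (§2.3, §2.4) and on the output (§2.5, §2.6). All limits are taken as $\gamma\to0$, with $f$, $d$ and $x^1$ fixed.

### 2.1 Assumptions

**Assumption 1** (Objective). *We have $d\ge2$, $f\in C^2$ and $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$. As $\|x\|\to\infty$, $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|>0$. The critical points are non-degenerate and have distinct values.*

**Assumption 2** (Noise). *Either comparisons are exact, with ties broken by a fair coin, or*
$$f(x,\xi_x)-f(y,\xi_y)=f(x)-f(y)+b\zeta,$$
*where $b=1$ (**independent noise**) or $b=\|x-y\|=2\gamma$ (**Lipschitz noise**). Each query draws a fresh symmetric $\zeta$ from a fixed continuous distribution function $F$ with $0<F'(0)<\infty$.*

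We assume neither moments nor unimodality. The noise level remaining after the vote is
$$\tau:=\frac{b}{4F'(0)\sqrt M},$$
and $\tau:=0$ for exact comparisons. Define $\rho$, $\ell$ and the speed $\lambda>0$ by
$$\rho:=\max\{\tau,\gamma^2\},\qquad \ell:=\log(\gamma/\rho),\qquad \tau^2\lambda^2+\gamma^2\lambda=2\ell. \tag{1}$$

**Assumption 3** (Reliable votes). *The number $M=M(\gamma)$ satisfies $\tau/\gamma\to0$, and $w_\gamma:=\gamma^2\lambda/(2\ell)$ has a limit $w\in[0,1]$.*

The limit always exists along a subsequence. From (1),
$$(1-w_\gamma)/w_\gamma^2=2\ell\tau^2/\gamma^4. \tag{2}$$
If $w>0$, then $\ell=\log\frac1\gamma$ for small $\gamma$. The case $w=0$ is equivalent to $\tau\gg\gamma^2/\sqrt{\log(1/\gamma)}$. Exact comparisons have $w=1$.

**Contours, bands and wells.** A *contour* is a connected component of a level set. A point is *regular* if it is not critical, and a contour is regular if all its points are.

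A *band* is a component of $\{h_-<f<h_+\}$ without critical points. The flow of $\nabla f/\|\nabla f\|^2$ identifies it with the product of a contour and an interval. Thus it contains one contour $S_h$ for each $h\in(h_-,h_+)$.

A *well* is a component $\Omega$ of $\{f<h_+\}$ with exactly one critical point $p$. Its boundary may contain a saddle. The set $\Omega\setminus\{p\}$ is a band.

### 2.2 The price of climbing for CompSGD

For regular points and contours, put
$$\Lambda(x):=\max_{\|v\|=1,\ v\perp\nabla f(x)}v^\top\nabla^2f(x)v,\qquad \bar\Lambda(S):=\max_{x\in S}\Lambda(x).$$
Let $a_w(\Lambda)$ be the positive root of $(1-w)a^2+w\Lambda a=1$:
$$a_w(\Lambda)=\frac{2}{w\Lambda+\sqrt{w^2\Lambda^2+4(1-w)}}. \tag{3}$$
Thus $a_0\equiv1$, while $a_1(\Lambda)=1/\Lambda$ for $\Lambda>0$ and $a_1(\Lambda)=\infty$ otherwise. On a band we write $a(h):=a_w(\bar\Lambda(S_h))$.

**Lemma 1** (**CompSGD Step Lemma**). *Let As. 1–3 hold, and let $x'=x+\gamma u$ be one step from $x$. The following hold uniformly for $x$ in a compact set of regular points.*

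*(a) Fix $z\ge0$. For every unit $v\perp\nabla f(x)$, with probability at least $e^{-\ell(1+z^2+o(1))}$ we have $\|u-v\|=o(1)$ and*
$$\lambda\big(f(x')-f(x)\big)=\ell\big(2z\sqrt{1-w}+w\,v^\top\nabla^2f(x)v+o(1)\big).$$

*(b) Fix $\theta<1$. Then $\mathbb E\,e^{\lambda a(f(x')-f(x))}\to0$, uniformly over those $a$ in a compact subset of $(0,\infty)$ that satisfy $(1-w)a^2+w\Lambda(x)a\le\theta$.*

See Appendix A.3 for the proof. Together, the two parts identify $\lambda a_w(\Lambda(x))$ as the cost, in log-probability, of one unit of height at $x$.

### 2.3 Exit time from a well

**Theorem 1** (**Exit time for MajorityVote-CompSGD**). *Let As. 1–3 hold. Let $\Omega$ be a well with bottom $p$ and top level $h_+$, let $x^1\in\Omega$, and let $N:=\min\{k:x^k\notin\Omega\}$. Then*
$$\frac{\log N}{\lambda}\to V:=\int_{f(p)}^{h_+}a(h)\,dh\quad\text{in probability},\qquad \frac{\log\mathbb EN}{\lambda}\to V.$$
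*For every horizon with $T\gamma^2\to\infty$ and $\log T=o(\lambda)$,*
$$\frac1\lambda\log\mathbb P(N\le T)\to-\int_{f(x^1)}^{h_+}a(h)\,dh.$$

See Appendix A.5 for the proof.

### 2.4 Exit time discussion

**Exact comparisons ignore depth.** For $w=1$, Theorem 1 reads
$$N=(1/\gamma)^{(\mathcal A+o(1))/\gamma^2},\qquad \mathcal A:=\int_{f(p)}^{h_+}\frac{2\,dh}{\bar\Lambda(S_h)}.$$
Replacing $f$ by $\chi\circ f$ with $\chi'>0$ multiplies both $dh$ and $\bar\Lambda$ by $\chi'$. Hence $\mathcal A$ depends only on the family of level sets. It obeys sharp geometric bounds, proved in Appendix A.1.

**Proposition 1** (Width bounds). *If $\Omega$ lies in a ball of radius $R$, then $\mathcal A\le R^2$. If $d=2$, then $\mathcal A\le\operatorname{Area}(\Omega)/\pi$. The latter is an equality if and only if the contours, after a change of time, move by curve-shortening flow.*

**Technical novelty.** Since $\lambda\gg1/\gamma$, climbing has infinite cost at the usual speed $1/\gamma$. At speed $\lambda$, travel along a whole contour is free. An optimal escape therefore climbs each contour at its most favorable point, and these points need not form a continuous path.

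### 2.5 Long-run law of the output

Suppose that $w<1$, or that $f$ has no local maximum. Then there is a unique locally Lipschitz function $U$ with $\min U=0$ and
$$\nabla U=a_w(\bar\Lambda(S))\,\nabla f\quad\text{on every regular contour }S. \tag{4}$$
Its minimizers are local minimizers of $f$ (Appendix A.1).

**Theorem 2** (**Long-run law of MajorityVote-CompSGD**). *Let As. 1–3 hold. If $w=1$, assume also that $f$ has no local maximum. Let $(\log T)/\lambda\to\infty$. Then for every $x^1$ and every non-empty bounded open set $O$,*
$$\frac1\lambda\log\mathbb P(\hat x\in O)\to-\inf_OU.$$
*Moreover, $\operatorname{dist}(\hat x,\arg\min U)\to0$ in probability.*

See Appendix A.6 for the proof.

**Corollary 1** (**Vote threshold**). *In Theorem 2, the output converges in probability to the global minimizer for every admissible $f$ if and only if $w=0$. This means $M=o(\gamma^{-4}\log\frac1\gamma)$ for independent noise, and $M=o(\gamma^{-2}\log\frac1\gamma)$ for Lipschitz noise.*

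For $w=0$ we have $U=f-\min f$. The converse is proved in §3.2.

### 2.6 Long-run law discussion

**The known tuning is nearly critical.** For small accuracy $\varepsilon$, the CompSGD paper takes $\gamma\asymp\varepsilon$. It takes $M\asymp\varepsilon^{-4}$ under independent noise and $M\asymp\varepsilon^{-2}$ under Lipschitz noise. Both choices give $\tau\asymp\gamma^2$ and $w=0$, so a long run with these parameters finds the global minimizer. Multiplying $M$ by $\log\frac1\varepsilon$ destroys this guarantee.

**The temperature.** Extrapolating the diffusion limit suggests an inverse temperature of order $\sqrt M$ under independent noise. In the first regime, the true value is larger by a factor of order $\sqrt{\log(M\gamma^2)}$. Past the threshold the speed saturates, and the energy is no longer $f$.

**Limitations.** The results are asymptotic in fixed dimension, and selection between wells takes exponentially long. We do not treat $\tau\gtrsim\gamma$ or noise laws that vary with the location. For $w=1$, Theorem 2 excludes local maxima, near which the price (3) is infinite.

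## 3 Examples

### 3.1 Quadratic wells

Let $f(x)=\frac12x^\top Hx$ with $H\succ0$. Every contour has a point where the top eigenvector of $H$ is tangent, so $\bar\Lambda\equiv\|H\|$. Thus $\mathcal A=2h_+/\|H\|$, the square of the shortest semi-axis of $\Omega$. Round wells attain both bounds of Proposition 1.

### 3.2 More votes select the wrong minimum

Fix $w>0$. Let $g(x)=g_1(x_1)+\frac12\sum_{i\ge2}x_i^2$, where $g_1$ is a smooth double well with unequal minima, $|g_1''|\le1$, and $g$ satisfies As. 1. Everywhere $\Lambda\le1$, with equality at the point of each regular contour with largest $x_1$. Hence $\bar\Lambda\equiv1$ for $g$.

Let $p$ be the higher minimum and $p'$ the lower one. Inside a well around $p$, replace $g$ by $\chi\circ g$. Here $\chi$ is smooth, $\chi'>0$, $\chi$ is the identity near the top level, and $\chi(g(p))<g(p')$. The resulting function $f_0$ has global minimizer $p$ and no local maximum. It satisfies $\nabla f_0/\bar\Lambda=\nabla g$, with $\bar\Lambda$ now computed for $f_0$.

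Take $f=Af_0$. As $A\to\infty$, we have $Aa_w(A\bar\Lambda)\to1/(w\bar\Lambda)$ uniformly, so
$$U(p)-U(p')\to\big(g(p)-g(p')\big)/w>0.$$
For a large fixed $A$, Theorem 2 gives $\hat x\to p'$. On the same objective, any admissible vote count with $w=0$ gives $\hat x\to p$. This completes the proof of Corollary 1.

## References

- Anonymous. CompSGD: Robust comparison-based approach for zeroth-order optimization under $(L_0,L_1)$-smoothness and heavy-tailed noise. Manuscript.
- J. Aru, B. Narayanan, A. Scott, R. Venkatesan. Balancing sums of random vectors. *Discrete Analysis*, 2018.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
- R. Ball, T. Fink, N. Bowler. Stochastic annealing. *Phys. Rev. Lett.*, 2003.
- E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.
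- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed., 1998.
- T. El Bakkali, R. Bouftini, Q. Zhang, O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.
- M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed., 2012.
- R. Kohn, S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.*, 2006.
- X. Li. Verifier noise is a temperature: Testing tilt predictions in finite-budget LLM-guided search. arXiv:2611.09699, 2026.
- A. Lobanov, A. Gasnikov, A. Krasnov. Acceleration exists! Optimization problems when oracle can only compare objective function values. *NeurIPS*, 2024.
- U. Simsekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.
- J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.
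- H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.

## A Theoretical details and proofs

Constants $c,C>0$ do not depend on $\gamma$, which is always taken small enough.

### A.1 Contours and the landscape $U$

By the Jordan–Brouwer theorem, a regular contour encloses a bounded region. Call the contour *outer* if $\nabla f$ points out of this region. The regular contours of a well are outer. If $f$ has no local maximum, all regular contours are outer.

**Lemma 2** (Outer contours).

*(a) In any sublevel set, $\bar\Lambda\ge c>0$ on all outer contours.*

*(b) On a band of outer contours, for any point $p$, the function $R(h):=\max_{x\in S_h}\|x-p\|$ satisfies $R(h')^2-R(h)^2\ge\int_h^{h'}2\,ds/\bar\Lambda(S_s)$ for $h<h'$.*

*(c) If such a band has $h_+<\infty$, its closure contains a regular point $y$ with $f(y)=h_+$ and $\Lambda(y)>0$.*

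*Proof.* Let $y$ be a point of an outer contour farthest from $p$. Then $\nabla f(y)$ is a positive multiple of $y-p$, and the second-order condition for this constrained maximum gives
$$\Lambda(y)\ge\|\nabla f(y)\|/\|y-p\|. \tag{5}$$

(a) Let $p$ be a critical point whose value is nearest to the level of the contour. The critical values are distinct, so $y$ stays away from the other critical points. Non-degeneracy and compactness give $\|\nabla f(y)\|\ge c\|y-p\|$.

(b) Move outward from $y$ along the normal. This shows that the lower right derivative of the continuous function $R^2$ is at least $2R/\|\nabla f(y)\|$. By (5), this is at least $2/\bar\Lambda$.

(c) Let $p$ be the critical point at level $h_+$, or any point if there is none. By (b), the farthest points stay away from $p$ as $h\uparrow h_+$. Any limit point of them is regular and satisfies (5). ∎

*Proof of Proposition 1.* The first bound follows from Lemma 2(b), with $p$ the center of the ball. For $d=2$, the curvature of a contour is $\Lambda/\|\nabla f\|$, and it integrates to $2\pi$. Therefore
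$$\frac{2\pi}{\bar\Lambda(S_h)}\le\oint_{S_h}\frac{ds}{\|\nabla f\|}.$$
Integrating over $h$ and using the coarea formula gives $\pi\mathcal A\le\operatorname{Area}(\Omega)$. Equality means that $\Lambda$ is constant on every contour. Equivalently, the normal speed $1/\|\nabla f\|$ is proportional to the curvature on every contour. ∎

**Construction of $U$.** Under the hypothesis of §2.5, $a_w(\bar\Lambda)$ lies between positive constants on bounded sets. For $w=1$ this uses Lemma 2(a). On each band it is a continuous function of $f$.

Let $\chi_n$ be continuous cutoffs that vanish near the critical values and increase to $1$ elsewhere. The field $\chi_n(f)a_w(\bar\Lambda)\nabla f$ is locally a gradient, hence a gradient on $\mathbb R^d$. Its potentials are locally Lipschitz uniformly in $n$, and a limit point satisfies (4). Critical level sets have measure zero, so $U$ is unique up to a constant.

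The function $U$ strictly decreases along curves on which $f$ strictly decreases. It therefore attains its minimum, and only at local minimizers of $f$.

### A.2 Technical lemmas

By As. 3, $\ell\to\infty$. One of the two terms in the equation for $\lambda$ is at least $\ell$, so
$$\sqrt\ell\le\lambda\rho\le2\ell,\qquad \lambda\gamma\ge\sqrt\ell\,e^\ell,\qquad \ell/\gamma=o(\lambda),\qquad \lambda/\ell\le2\gamma^{-2}. \tag{6}$$
In particular, fixed powers of $\gamma$ are $e^{o(\lambda)}$.

Put $D(u):=\frac12\big(f(x+\gamma u)-f(x-\gamma u)\big)$. Uniformly on compact sets,
$$D(u)=\gamma\langle\nabla f(x),u\rangle+o(\gamma^2),\qquad f(x+\gamma u)-f(x)=D(u)+\tfrac{\gamma^2}2u^\top\nabla^2f(x)u+o(\gamma^2). \tag{7}$$
The point $x+\gamma u$ wins its vote with probability $q(D(u))$, where
$$q(t):=\mathbb P\big(\operatorname{Bin}(M,1-F(2t/b))>M/2\big).$$
For exact comparisons, $q(t)=1,\frac12,0$ for $t<0$, $t=0$, $t>0$, respectively. In both cases $q$ is non-increasing and $q(t)+q(-t)=1$. Hence **the step direction $u$ has density $2q(D(u))$** with respect to the uniform law $\mu$ on the sphere.

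**Lemma 3** (Vote Lemma). *Let $\tau>0$. For every $\epsilon>0$ and all sufficiently small $\delta>0$,*
$$q(t)\le\exp\big(-(1-\epsilon)\min\{t,\delta\gamma\}^2/(2\tau^2)\big),\qquad t\ge0.$$
*For $0\le t\le C\tau\sqrt\ell$, we have $q(t)\ge\exp\big(-t^2/(2\tau^2)-o(\ell)\big)$.*

*Proof.* Let $\beta=F(2t/b)-\frac12$ and $X\sim\operatorname{Bin}(M,\frac12)$. A change of measure gives
$$q(t)=(1-4\beta^2)^{M/2}\,\mathbb E\Big[\Big(\frac{1-2\beta}{1+2\beta}\Big)^{X-M/2};\ X>M/2\Big].$$
As $t/b\to0$, we have $2M\beta^2=(1+o(1))t^2/(2\tau^2)$. Since $b\ge\gamma$, the upper bound follows from $q(t)\le e^{-2M\beta^2}$ and monotonicity.

In the range of the lower bound, $t/b\le C\sqrt\ell e^{-\ell}\to0$ and $\beta\sqrt M=O(\sqrt\ell)$. By Chebyshev's inequality, $\mathbb P(0<X-M/2\le\sqrt M)\ge3/8$. So the expectation is at least $e^{-O(\sqrt\ell)}$. ∎

**Lemma 4** (Tightness). *If $\gamma T\to\infty$, there is a compact set $K$ with $\mathbb P(\hat x\in K)\to1$.*

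*Proof.* We use the descent argument of the CompSGD paper. Grönwall's inequality and As. 1 give, for every $x$,
$$|f(x+\gamma u)-f(x)-\gamma\langle\nabla f(x),u\rangle|\le\gamma^2(L_0+L_1\|\nabla f(x)\|).$$
Since $q(t)\le1/4$ for $t>2\tau$,
$$\mathbb ED(u)=-\int|D|\,(1-2q(|D|))\,d\mu\le\tau-\tfrac12\int|D|\,d\mu.$$
Thus $\mathbb Ef(x')-f(x)\le-c\gamma\|\nabla f(x)\|+C\rho$. Summing over the steps gives $\mathbb E\|\nabla f(\hat x)\|\le C\big(\rho/\gamma+1/(\gamma T)\big)\to0$. The gradient norm is bounded below outside a compact set. ∎

### A.3 Proof of CompSGD Step Lemma 1

Let $n=\nabla f(x)/\|\nabla f(x)\|$.

**Part (a).** Put $t=z\tau\sqrt{2\ell}$. Consider directions $u=n\sin\varphi+v'\cos\varphi$, where $v'\perp n$ is a unit vector with $\|v'-v\|\le\ell^{-2}$. Such $v'$ have measure at least $c\ell^{-2(d-2)}$ on the equator.

For $|\varphi|\le1$,
$$\partial_\varphi D=\gamma\big(\|\nabla f(x)\|\cos\varphi+O(\gamma)\big)\asymp\gamma,$$
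and $D=o(\gamma^2)$ at $\varphi=0$. So the condition $D\in[t-\rho\ell^{-2},t]$ selects an interval of angles of length at least $c\ell^{-2}e^{-\ell}$. This interval lies within $C\sqrt\ell e^{-\ell}$ of zero.

On these directions $q(D)\ge q(t)\ge e^{-z^2\ell-o(\ell)}$, by Lemma 3, or because $q(0)=\frac12$ when $\tau=0$. This gives the probability bound and $\|u-v\|=o(1)$. The change of $f$ follows from (7), using $\lambda t=2z\ell\sqrt{1-w_\gamma}$, $\lambda\gamma^2=2w_\gamma\ell$ and $\lambda\rho\ell^{-2}\to0$.

**Part (b).** Choose small $\epsilon,\delta$ as in Lemma 3, and split the expectation into three cases.

**Case $D<-\delta\gamma$.** The contribution is at most $e^{-a\delta\lambda\gamma+C\ell}$, which tends to zero by (6).

**Case $D>\delta\gamma$.** The contribution is zero if $\tau=0$. Otherwise it is at most $2e^{C\lambda\gamma-c\gamma^2/\tau^2}$. This tends to zero because $\lambda\gamma\le\sqrt{2\ell}\,\gamma/\tau$ and $\ell\le\log(\gamma/\tau)$.

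**Case $|D|\le\delta\gamma$.** Here $|\langle n,u\rangle|\le C\delta$, so $u^\top\nabla^2f(x)u\le\Lambda(x)+C\delta$. Cover the range of $D$ by the intervals $[j\rho,(j+1)\rho]$. By (7), each has $\mu$-probability at most $C\rho/\gamma=Ce^{-\ell}$.

We sum the suprema of $e^{\lambda at}q(t)$ over these intervals. For $t\le0$ the sum is bounded by a geometric series, since $\lambda a\rho\ge1$. For $t>0$ the function vanishes if $\tau=0$. Otherwise Lemma 3 bounds it by a Gaussian curve of width $O(\tau)=O(\rho)$ and height $\exp\big((1-w_\gamma)a^2\ell/(1-\epsilon)\big)$. The contribution of this case is therefore at most
$$C\exp\Big(\ell\Big[-1+\frac{(1-w)a^2}{1-\epsilon}+wa\Lambda(x)+C\delta+o(1)\Big]\Big).$$
For small $\epsilon$ and $\delta$, the bracket is below $(\theta-1)/2<0$. ∎

### A.4 A Lyapunov function and matching paths

Let $P$ be the transition operator of the method.

Consider a band on which $a$ is finite, and two of its levels $h_1<h_2$. Put $\psi(h)=\int_{h_1}^ha$ and $\Sigma=\bigcup_{h_1\le h\le h_2}S_h$. By the Jordan–Brouwer theorem, $\mathbb R^d\setminus\Sigma$ has two components. Let $\Psi=\psi(f)$ on $\Sigma$, and extend it continuously to these components by the constants $0$ and $\psi(h_2)$.

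**Lemma 5** (Lyapunov Lemma). *For $\theta\in(0,1)$, the function $G=e^{\theta\lambda\Psi}$ satisfies*
$$PG-G\le-\tfrac12G\,\mathbf 1_\Sigma+e^{C\lambda\gamma}\,\mathbf 1\{\operatorname{dist}(\cdot,S_{h_1})\le\gamma\}.$$

*Proof.* Within distance $\gamma$ of $S_{h_1}$ we have $PG\le e^{C\lambda\gamma}$, which suffices. From any other point, a step cannot cross $S_{h_1}$. If such a point is outside $\Sigma$, then $G$ is either already maximal or unchanged by the step.

For the remaining points $x\in\Sigma$,
$$\Psi(x')-\Psi(x)\le\psi(f(x'))-\psi(f(x))=(1+o(1))\,a(f(x))\,\big(f(x')-f(x)\big).$$
Fix $0<\theta_-<\theta<\theta_+<1$. Then
$$G(x')/G(x)\le\sum_\pm e^{\lambda\theta_\pm a(f(x))(f(x')-f(x))}.$$
Since $\Lambda(x)\le\bar\Lambda$, the coefficients $\theta_\pm a(f(x))$ satisfy the condition of Lemma 1(b) with constant $\theta_+$. Both expectations tend to zero. ∎

For the opposite bounds, define $\mathcal C(y,y')$ as the infimum of the numbers $s>0$ with the following property. For every neighborhood $O'$ of $y'$, there are a neighborhood $O$ of $y$ and a constant $C$ such that, for small $\gamma$ and every start in $O$, the method visits $O'$ within $C\gamma^{-2}$ steps with probability at least $e^{-\lambda s}$. By the strong Markov property, $\mathcal C$ satisfies the triangle inequality.

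**Lemma 6** (Path Lemma).

*(a) Let $x$ be regular. For all $y,y'$ sufficiently close to $x$ with $f(y')\le f(y)$, we have $\mathcal C(y,y')=0$.*

*(b) If $x$ is regular and $\bar a>a_w(\Lambda(x))$, then $\mathcal C(y,y')\le\bar a\,(f(y')-f(y))_+$ for all $y,y'$ sufficiently close to $x$.*

*(c) On a band where $a$ is finite, $\mathcal C(y,y')\le\big(\int_{f(y)}^{f(y')}a\big)_+$.*

*Proof.* Let $n=\nabla f(x)/\|\nabla f(x)\|$, and let $\eta(y)$ be the projection of $y-x$ onto $n^\perp$. Then $(\eta,f)$ is a chart near $x$. Take $y,y'$ and the starting point in the box $\|\eta\|<r$, $|f-f(x)|<r$. All paths below stay in the corresponding box of size $5r$.

Let $v_0$ attain $\Lambda(x)$. Fix a small $\delta$ and then a small $r$.

**Steering.** At the current point, let $R=\|\eta-\eta(y')\|$ and $m=(\eta-\eta(y'))/R$. If $R=0$, take any unit $m\perp n$. Choose the sign so that $\langle\pm v_0,m\rangle\le0$, and normalize $\pm v_0-\delta m$ to a unit vector $v$. Then $\langle v,m\rangle\le-\delta/2$.

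For small $r$, some unit vector within $\delta/8$ of $v$ is tangent at the current point. Require the event of Lemma 1(a) for that vector. The resulting direction satisfies
$$\langle u,m\rangle\le-\delta/4,\qquad \|u\mp v_0\|\le3\delta.$$
The new value of $R^2$ is at most $R^2-\delta\gamma R/2+\gamma^2$. So $R$ falls by at least $\delta\gamma/8$ whenever $R\ge4\gamma/\delta$. After $O(1/\gamma)$ steered steps we have $R=O(\gamma)$, and further steered steps preserve this.

**Equal levels.** Steer for $O(1/\gamma)$ steps with $z=0$. By (6), this has probability at least $e^{-O(\ell/\gamma)}=e^{-o(\lambda)}$ and changes $f$ by $O(\ell/(\lambda\gamma))=o(1)$.

**Descent.** Require $u$ to lie in a small fixed cap around $-n$ until the level $f(y')$ is reached. There $D<0$, so each step has probability at least $c$ and lowers $f$ by at least $c\gamma$. For a small enough cap, $\eta$ moves by at most $r$. Then steer as for equal levels. This proves (a).

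**Ascent.** Put $a_*=a_w(\Lambda(x))$ and $z=a_*\sqrt{1-w}$. The equation for $a_*$ gives
$$2z\sqrt{1-w}+w\Lambda(x)=(1+z^2)/a_*.$$
For small $\delta$ and $r$, every steered step therefore raises $f$ by at least $\ell(1+z^2)/(\lambda\bar a)$ and by at most $C\ell/\lambda$.

Steer until the level $f(y')$ is reached. This takes $\Theta(\lambda/\ell)$ steps, which by (6) is $O(\gamma^{-2})$ and much more than $1/\gamma$. The endpoint is thus $y'+o(1)$. Each step has probability at least $e^{-\ell(1+z^2+o(1))}$, and multiplying these bounds proves (b).

**Part (c).** By (a) and connectedness, $\mathcal C$ vanishes between points of one contour. So on a band it depends only on the two levels. At each level $h$, apply (b) at a maximizer of $\Lambda$ on $S_h$, with $\bar a=a(h)+\epsilon$. Cover the interval of levels by finitely many of the resulting neighborhoods and sum the bounds. Since $a$ is continuous and $\epsilon$ is arbitrary, the claim follows. ∎

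**Lemma 7** (Leaving a critical point). *Let $p$ be critical and let $r$ be small. From any point of $B(p,r)$, the method reaches $\{r\le\|x-p\|\le2r\}$ within $O(\gamma^{-2})$ steps with probability at least $e^{-Cr^2\lambda}$. The constant $C$ does not depend on $r$.*

*Proof.* Write $x-p=Rm$ with $\|m\|=1$.

**Case $w>0$.** Require $|\langle u,x-p\rangle|\le\gamma/4$. This set of directions is symmetric, so its probability equals its $\mu$-measure, which is at least $c\gamma$. Each such step raises $R^2$ by at least $\gamma^2/2$. Hence $2r^2/\gamma^2+1$ steps suffice, and the bound follows from $\gamma^{-2}\log\frac1\gamma=O(\lambda)$.

**Case $w=0$.** Put $t=\tau\sqrt\ell$. By (1) and (2), $t\ge\rho$ and $\lambda t\asymp\ell$. Let $\omega=\min\{1,t/(\gamma\|\nabla f(x)\|)\}$, which is at least $e^{-\ell}$ for small $r$.

The set $\{|\langle\nabla f(x),u\rangle|\le t/\gamma\}$ has $\mu$-measure at least $c_1\omega$. For a small constant $c_2$, removing $\{|\langle u,m\rangle|<c_2\omega\}$ leaves measure at least $c_1\omega/2$. By symmetry, half of what remains has $\langle u,m\rangle\ge c_2\omega$. On this half $|D|\le2t$, so by Lemma 3 it has probability at least $e^{-C\ell}$.

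If $\omega=1$, such a step raises $R$ by at least $c_2\gamma$. Otherwise it raises $R^2$ by at least $ct$, because $\|\nabla f(x)\|\le CR$. So $C(r/\gamma+r^2/t)$ steps suffice. Their total cost in log-probability is at most $o(\lambda)+Cr^2\lambda$. ∎

### A.5 Proof of Exit Time Theorem 1

The integral $V$ is finite by Lemma 2(a).

**The exit is not earlier.** Apply Lemma 5 to the band $\Omega\setminus\{p\}$, with $h_2>f(x^1)$. The process $G(x^k)-ke^{C\lambda\gamma}$ is a supermartingale, and $G=e^{\theta\lambda\psi(h_2)}$ outside $\Omega$. Optional stopping gives
$$\mathbb P(N\le T)\le e^{-\theta\lambda\psi(h_2)}\big(e^{\theta\lambda\Psi(x^1)}+Te^{C\lambda\gamma}\big).$$
Take $\theta$ close to $1$, $h_1$ close to $f(p)$, and $h_2$ close to $h_+$. For $T=e^{\lambda(V-\epsilon)}$ the right side tends to zero. For $\log T=o(\lambda)$ we obtain the upper bound in the finite-horizon statement.

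**The exit is not later.** Fix $\epsilon>0$. By Lemma 2(c), $\partial\Omega$ contains a regular point with $\Lambda>0$. By Lemma 6(b), near this point there are $y\in\Omega$ and $y'\notin\bar\Omega$ with $\mathcal C(y,y')\le\epsilon$. Lemma 6(c) then gives
$$\mathcal C(x,y')\le\int_{f(x)}^{h_+}a+\epsilon\qquad\text{for all }x\in\Omega\setminus\{p\}. \tag{8}$$
Regular boundary points satisfy $\mathcal C(x,y')\le V+\epsilon$, by Lemma 6(a).

Remove from $\bar\Omega$ small open balls around the critical points. Apply compactness to what remains, and Lemma 7 inside the balls. It follows that from every point of $\Omega$, the method exits within $C\gamma^{-2}$ steps with probability at least $e^{-\lambda(V+3\epsilon)}$. Hence
$$\mathbb EN\le C\gamma^{-2}e^{\lambda(V+3\epsilon)}.$$
Markov's inequality and the first part now give both limits for $N$. The finite-horizon lower bound follows from (8), or from the uniform bound when $x^1=p$. ∎

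### A.6 Proof of Long-Run Law Theorem 2

Let $\pi$ be the law of $\hat x$. By telescoping, for bounded $G\ge0$,
$$|\pi(P^jG)-\pi(G)|\le j\sup G/T. \tag{9}$$

We use one standard fact (Dembo & Zeitouni, 1998, Lemma 4.1.23). Every sequence $\gamma\to0$ has a subsequence along which there is a lower semicontinuous $W:\mathbb R^d\to[0,\infty]$ with
$$\liminf\lambda^{-1}\log\pi(O)\ge-\inf_OW,\qquad \limsup\lambda^{-1}\log\pi(K)\le-\inf_KW$$
for open $O$ and compact $K$. We show that every such $W$ equals $U$. Terms of size $e^{O(\lambda)}/T$ are negligible on this scale.

**Paths bound $W$ from above.** Let $s>\mathcal C(y,y')$, and take $O'$, $O$ and $n=O(\gamma^{-2})$ from the definition of $\mathcal C$. By a union bound and (9),
$$\pi(O)e^{-\lambda s}\le(n+1)\big(\pi(O')+n/T\big).$$
Shrinking $O'$ and using lower semicontinuity gives
$$W(y')\le W(y)+\mathcal C(y,y'). \tag{10}$$
By Lemma 6(c), $W$ takes a single value $W(h)$ on each contour of a band, and $W(h)\le W(h_1)+\int_{h_1}^ha$ for $h>h_1$.

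**The Lyapunov function bounds $W$ from below.** Integrate Lemma 5 against $\pi$ and use (9):
$$\tfrac12\int_\Sigma G\,d\pi\le e^{C\lambda\gamma}\,\pi\big(\operatorname{dist}(\cdot,S_{h_1})\le\gamma\big)+e^{O(\lambda)}/T.$$
For $h\in(h_1,h_2)$ this gives $\theta\psi(h)-W(h)\le-W(h_1)$. Let $\theta\uparrow1$ and combine with the upper bound. We conclude that $W-U$ is constant, possibly infinite, on each band.

**The constants agree.** Cut $\mathbb R^d$ into bands along the critical level sets. Let $y$ be a regular point with $a_w(\Lambda(y))<\infty$. By (10) and Lemma 6(b), $W$ is continuous or identically infinite near $y$. Hence $W-U$ is constant near $y$.

If $w<1$, this applies to every regular point. The regular points form a connected set, since $d\ge2$.

If $w=1$, all regular contours are outer. By Lemma 2(c), every band with $h_+<\infty$ has the same constant as a band directly above it. Above the largest critical value there is only one band: every component there is unbounded, and the exterior of a large ball is connected. So all the constants agree. At a regular point of a critical level set, Lemma 6(a) and (10) place $W$ between its values just below and just above.

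In both cases, $W=U+W_0$ on all regular points, for a single constant $W_0$.

**Critical points.** At a critical point $p$, lower semicontinuity gives $W(p)\le U(p)+W_0$. Lemma 7 and the argument for (10) give
$$\inf_{r\le\|x-p\|\le2r}W(x)\le W(p)+Cr^2.$$
Letting $r\to0$ proves the reverse inequality.

**Normalization.** By Lemma 4, $\inf W=0$, so $W_0=0$. Thus $W=U$ along every subsequence. Continuity of $U$ gives the stated limit for bounded open sets. The upper bound for compact sets, together with Lemma 4, gives the concentration on $\arg\min U$. ∎
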